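# Which Graph Regularizers Admit Recursive Prediction with Incoming Nodes?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph-regularized regression fits a signal by balancing a loss at the nodes against penalties on small groups of neighbouring nodes. When a node joins the graph, the fit can change everywhere. We determine the convex penalties for which the fit can be followed, accurately at every node, at almost the cost of reading the graph once. If the penalties are submodular, a deterministic recursion achieves this on graphs of bounded degree, and on all graphs when the loss is weighted by degree. This covers total variation, $p$-Laplacian, isotonic and hypergraph regression. If any one non-submodular penalty is allowed alongside the quadratic and hinge penalties, no such recursion exists unless the online matrix-vector conjecture fails. This covers second differences and isotropic total variation.

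**Index Terms:** Graph signal processing, incoming nodes, submodularity, dynamic algorithms, conditional lower bounds.

## 1. Introduction

Many estimators in graph signal processing minimize a cost of the form

$$C(x)=\sum_{v}\tfrac12(x_v-y_v)^2+\sum_e w_e\,g_e(x_e),\qquad x\in[0,1]^n,\tag{1}$$

where

- $y_v\in[0,1]$ is the observation at node $v$,
- $e$ is an edge or a small group of nodes, and $x_e$ is the restriction of $x$ to it,
- $g_e$ is a convex measure of roughness, with a weight $w_e\ge0$ that may be very large.

Venkitaraman, Chatterjee and Wahlberg [1] asked whether such a fit must be recomputed whenever a node is added. They considered linear regression over graphs, which splits into instances of (1) with $g_e=(x_u-x_v)^2$ once the feature Gram matrix is diagonalized and the data are rescaled. Their recursion updates a dense inverse matrix, so each arrival costs at least quadratic time. It also depends on the penalty being quadratic.

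We ask the question for all convex penalties. After each arrival, the estimate must be within $\varepsilon$ of the batch solution *at every node*, because an average guarantee says nothing about the node that has just arrived. The total time should be almost linear. Our contributions are as follows:

- We give such a recursion for all submodular penalties of bounded arity and all strongly convex losses. It needs only function values.
- We prove a converse. Every non-submodular convex penalty leads to a polynomial lower bound, already at constant degree and constant accuracy.

### 1.1 Literature survey

Work on expanding graphs in signal processing has concentrated on regret bounds for online filters [2]. Local push methods maintain fixed points of contractive nonlinear propagation rules [3], but large weights in (1) leave almost no contraction.

For a fixed graph, pairwise convex costs with suitable barriers can be minimized in almost-linear time [4]. Axiotis et al. [5] reduce sums of small submodular set functions to maximum flow by approximating each one with a graph cut. Our Lemma 2 is a continuous relative of that idea.

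For growing graphs, Chen et al. [6] maintain approximate minimum-cost flows with a data structure for minimum-ratio cycles, which we use as a black box. Liu [7] used its dual certificate to maintain all distances from a source. Cui et al. [8] showed that approximate balance of cuts certifies all these distances at once, and also treated deletions. These two papers are the closest to our upper bound, and they concern one particular linear program. Effective resistances under insertions are treated in [9]. To our knowledge, no almost-linear node-wise recursion was known even for total variation or isotonic regression on general bounded-degree graphs, and no classification of penalties was known.

We also borrow the entropic barrier of Bubeck and Eldan [10], Stampacchia's truncation method, and the link between order preservation and sup-norm contraction due to Crandall and Tartar [11].

### 1.2 Smoothness penalties

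Let $D_r=\{x\in\mathbb R^r:\max_i x_i-\min_i x_i\le1\}$. This set is closed under the coordinatewise maximum $\vee$ and minimum $\wedge$. A *penalty* of arity $r$ is a convex Lipschitz function $g:D_r\to[0,\infty)$ with $g(0)=0$ and $g(x+t\mathbf 1)=g(x)$ for all $t$. It is *submodular* if

$$g(x\vee x')+g(x\wedge x')\le g(x)+g(x')\qquad\text{for all }x,x'\in D_r.$$

Such functions are called L-convex in [12]. Two basic examples are the *quadratic* penalty $(x_1-x_2)^2$ and the *hinge* $(x_1-x_2)_+$.

### 1.3 Convex regression with incoming nodes

A *loss* at $v$ is a nonnegative, Lipschitz, 1-strongly convex function of $x_v\in[0,1]$. Losses and weighted penalties are both called *terms*. Each node arrives with at least one loss and possibly with further terms on the nodes then present. We write $C$ for the sum of the current terms and $x^*$ for its minimizer. An algorithm is *$\varepsilon$-accurate* if, after every arrival, it stores a vector $\hat x$ with $\|\hat x-x^*\|_\infty\le\varepsilon$.

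The algorithm is given three bounds:

- $m$ bounds the total number of terms;
- $\Delta$ bounds the number of terms at any node divided by the number of losses at that node;
- $B$ bounds $C(x^*)$.

For (1), $\Delta$ is the maximum degree plus one, and $B=n/8$ whatever the weights, as the constant signal $\frac12$ shows.

Arities are at most a constant $r$. The values and Lipschitz constants of the terms, and $1/\varepsilon$, are at most $m^{O(1)}$. Terms can be evaluated to $b$ bits in time $\mathrm{poly}(b,\log m)$. Time is counted on a word RAM.

## 2. Node-Recursive Convex Regression for Graphs

**Theorem 1.** *If all penalties are submodular, there is a deterministic $\varepsilon$-accurate algorithm with total time*

$$m^{o(1)}\left(m+\Delta B/\varepsilon^2\right).$$

For (1) with bounded degree, this is $n^{1+o(1)}/\varepsilon^2$. If the squared loss at $v$ is repeated for each penalty containing $v$, then $\Delta\le2$ and $B\le m$. The time is then $m^{1+o(1)}/\varepsilon^2$ on every graph.

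The converse assumes the online matrix-vector (OMv) conjecture [13]. It states that, for every $c>0$, no randomized algorithm multiplies a Boolean $k\times k$ matrix by $k$ vectors, given one at a time, in total time $O(k^{3-c})$.

**Theorem 2.** *Let $g$ be a penalty that is not submodular, and assume the OMv conjecture. There are constants $\varepsilon_0,c_0,\Delta_0>0$ such that no algorithm, even a randomized one, is $\varepsilon_0$-accurate in total time $O(n^{1+c_0})$ on the instances of (1) that have degree at most $\Delta_0$, polynomially bounded weights, and only $g$, quadratic and hinge penalties.*

The proofs are in Sections 5 and 6, and Algorithm 1 outlines the recursion.

Submodularity has two roles in Theorem 1. It prevents small errors in individual terms from accumulating at one node. It also makes each penalty, after smoothing, behave locally like a small weighted graph. Without submodularity, some response of the penalty overshoots its input. A chain of copies then magnifies tiny differences that are expensive to compute. Together the theorems give a classification.

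**Corollary 1.** *Let $\mathcal G$ be a finite set of penalties containing the quadratic and the hinge, and assume the OMv conjecture. Consider (1) with penalties from $\mathcal G$ and polynomially bounded weights. An $\varepsilon$-accurate algorithm with total time $n^{1+o(1)}$ exists for every fixed $\varepsilon$ and degree bound if and only if every member of $\mathcal G$ is submodular.*

The factor $\Delta$ and a polynomial dependence on $1/\varepsilon$ are both needed in Theorem 1.

**Proposition 1.** *Assume the OMv conjecture and let $c>0$. For (1) with $O(n)$ hinge penalties, total time $O(n^{3/2-c})$ is impossible in each of these cases: (a) $\varepsilon=1/32$ and $\Delta=O(\sqrt n)$; (b) $\varepsilon=\Theta(n^{-1/2})$ and $\Delta=O(1)$.*

> **Algorithm 1: Node-recursive convex regression**
>
> Each term carries a force vector, which defines a probability distribution for the values at its nodes. On each arrival:
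>
> 1. Give each new term zero force.
> 2. Link each pair of its nodes. The gradient and length of the link are the mean and standard deviation of their difference.
> 3. Push flow around cycles whose gradient is sufficiently negative relative to their length. This changes the forces.
> 4. When a link has carried enough flow, replace all links of its term as in step 2.
> 5. When the cycle search stops, output at each node the mean of the distribution of its first loss.

### 2.1 The choice of the regularization weight

In [1], the recursive and batch solutions differ because cross-validation changes the hyperparameters as the graph grows. For (1), the weight can be chosen after each arrival.

**Corollary 2.** *Multiply all weights in (1) by $\beta$, and let the penalties be submodular. With $O(\varepsilon^{-1}\log m)$ copies of Algorithm 1, one is $\varepsilon$-accurate simultaneously for all $\beta\in[m^{-O(1)},m^{O(1)}]$.*

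## 3. Examples

### 3.1 Penalties that admit a recursion

Every convex function of $x_u-x_v$ is submodular. Theorem 1 therefore covers total variation, Huber penalties and $|x_u-x_v|^p$ for $p\ge1$. Heavy hinges enforce $x_u\le x_v$ exactly (Section 6.1), so it covers isotonic regression on a growing partial order.

Higher-order examples include the Lovász extension of any nonnegative submodular set function vanishing on the empty and full sets. They also include the hypergraph penalties $(\max x_e-\min x_e)^p$. Indeed, passing from $x,x'$ to $x\vee x',x\wedge x'$ increases neither the sum nor the larger of the two ranges.

### 3.2 Penalties that do not

The second difference $|x_1-2x_2+x_3|^p$ is used in splines and trend filtering. It violates submodularity at $(1,\frac12,0)$ and $(0,\frac12,1)$. Isotropic total variation, $\sqrt{(x_1-x_2)^2+(x_3-x_2)^2}$, violates it at $(\frac12,0,-\frac12)$ and $0$. Thus the two usual discretizations of total variation lie on opposite sides of Corollary 1.

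## 4. Discussion and Conclusions

Under the OMv conjecture, submodularity is the exact condition for following a convex graph regression node by node in almost-linear time, within families that contain the two basic penalties. Linearity and smoothness of the estimator are not needed.

The time bound is amortized, and the factor $m^{o(1)}$ inherited from [6] is too large for practical use. The benchmark is the batch solution on the nodes seen so far. Theorem 2 does not classify families that exclude the quadratic or the hinge. For (1) at bounded degree, the best exponent of $1/\varepsilon$ lies between one and two, and we have not determined it.

## 5. Proof of Theorem 1

Add a ground node $0$ with $x_0=0$, and regard a loss at $v$ as a function of $x_v-x_0$. Fix a small $\mu>0$. For each term $a$, let $\psi_a$ be the term divided by $\mu$, extended by $+\infty$ outside its domain. Each $\psi_a$ is convex, submodular and invariant under shifts. Modulo shifts, its domain is a polytope $K_a$ of dimension less than $r$.

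A *force* on $a$ is a vector $f_a$ supported on the nodes of $a$, with sum zero. Forces are *balanced* if $\sum_af_a=0$. Put

$$\psi_a^*(f)=\max_x\{\langle f,x\rangle-\psi_a(x)\},\qquad \mathrm{gap}_a(x,f)=\psi_a(x)+\psi_a^*(f)-\langle f,x\rangle\ge0 .$$

Implied constants may depend on $r$ and on the exponents in Section 1.3.

### 5.1 Small gaps give accuracy at every node

**Lemma 1.** *If the forces are balanced, $x_0=0$, and $\mathrm{gap}_a(x,f_a)\le A$ for all $a$, then*

$$\|x-x^*\|_\infty\le\sqrt{8A\mu\Delta\log_2(2m)}.$$

*Proof.* For $\theta>0$ let $p=(x-x^*-\theta\mathbf 1)_+$. Let $N(\theta)$ count the losses at nodes with $p_v>0$. We have

$$x-p=x\wedge(x^*+\theta\mathbf 1),\qquad x^*+p=\big(x\vee(x^*+\theta\mathbf 1)\big)-\theta\mathbf 1 .$$

Hence every penalty satisfies

$$g(x-p)+g(x^*+p)\le g(x)+g(x^*).\tag{2}$$

By strong convexity, a loss at $v$ satisfies the same inequality with $\theta p_v$ subtracted on the right. Summing, and using $C(x^*+p)\ge C(x^*)$, gives

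$$C(x-p)\le C(x)-\theta\sum_{\text{losses}}p_v .$$

The gap bound gives $\psi_a(x-p)\ge\psi_a(x)-\langle f_a,p\rangle-A$, and $A$ can be omitted if $p$ vanishes on $a$. The forces cancel in the sum, so $C(x-p)\ge C(x)-A\mu\Delta N(\theta)$. Therefore

$$\theta\, s\,N(\theta+s)\le A\mu\Delta\,N(\theta)\qquad(s>0).$$

Take $j=\lfloor\log_2(2m)\rfloor$, $\theta_0=\sqrt{2jA\mu\Delta}$ and $s=\theta_0/j$. Beyond $\theta_0$, each increment $s$ at least halves $N$. Thus $N(2\theta_0)\le m2^{-j}<1$, and $x-x^*\le2\theta_0$ at every node. The opposite bound is symmetric. ∎

### 5.2 A smoothed submodular term behaves like a graph

Fix a term and drop its index. Define

$$\Lambda(f)=\log\int_Ke^{\langle f,x\rangle-\psi(x)}\,dx ,$$

and let $X$ have density $\pi_f$ proportional to the integrand. Let $\tau_{uv}(f)$ and $\sigma_{uv}(f)\le1$ be the mean and standard deviation of $X_v-X_u$. Then $\tau_{uv}$ is the derivative of $\Lambda$ in the direction $\mathbf e_v-\mathbf e_u$. For a force $h$, let $|h|_f$ be the standard deviation of $\langle h,X\rangle$.

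**Lemma 2.** *There is $A=A(r)\ge1$ with the following properties.*

1. *If $|f'-f|_f\le\eta\le1/A$, then $\sigma_{uv}(f')\ge\sigma_{uv}(f)/2$ and $|\tau_{uv}(f')-\tau_{uv}(f)|\le A\eta\,\sigma_{uv}(f)$.*
2. *If $|x_v-x_u-\tau_{uv}(f)|\le\sigma_{uv}(f)/A$ for all pairs $u,v$, then $\mathrm{gap}(x,f)\le A$.*
3. *If $\|f\|_1\le m^{O(1)}$, then $\Lambda(f)\ge\psi^*(f)-O(\log m)$ and $\sigma_{uv}(f)\ge m^{-O(1)}$. In time $\mathrm{poly}(\eta^{-1}\log m)$ one can compute $\lambda\in[\sigma_{uv},2\sigma_{uv}]$ and $\gamma$ with $|\gamma-\tau_{uv}|\le\eta\lambda$.*

*Proof.* Use affine coordinates in which $X$ has mean zero and identity covariance, and let $|\cdot|$ be their Euclidean norm. In these coordinates, every log-concave density of dimension less than $r$ satisfies [14, 15]

$$\pi(b)\ge1/A_0\ \text{ for }|b|\le1/A_0,\qquad \pi(b)\le A_0e^{-|b|/A_0}\ \text{ for all }b,\tag{3}$$

where $A_0$ depends only on $r$.

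(1) The density $\pi_{f'}$ is a tilt of $\pi_f$ by $e^{\langle h,b\rangle}$ with $|h|\le\eta$. By the tail bound in (3), its mean is $O(\eta)$ and its covariance is $I+O(\eta)$. The functional $b\mapsto b_v-b_u$ has norm $\sigma_{uv}(f)$, and the claim follows.

(2) Let $\varphi(b)=\mathrm{gap}(\mathbb EX+b,f)$, viewed as a function of the node values $b$. It is nonnegative, submodular and invariant under shifts. In particular, both $\varphi(b\vee b')$ and $\varphi(b\wedge b')$ are at most $\varphi(b)+\varphi(b')$. Since $\varphi=\log(\max\pi/\pi)$, (3) gives

$$\varphi(b)\le2\log A_0\ \text{ for }|b|\le1/A_0,\qquad\varphi(b)\ge|b|/A_0-2\log A_0 .\tag{4}$$

Suppose $|z_v-z_u|\le\sigma_{uv}/A_0$ for all pairs. For $u\ne v$, choose $b^{uv}$ with $|b^{uv}|\le1/A_0$ and $b^{uv}_v-b^{uv}_u=z_v-z_u$. Shift it so that it agrees with $z$ at both $u$ and $v$. As in the lattice proof of the Stone–Weierstrass theorem,

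$$z=\bigvee_u\bigwedge_{v\ne u}b^{uv},$$

because the inner minimum is at most $z$ everywhere and equals $z$ at $u$. Hence $\varphi(z)\le2r^2\log A_0$. By (4), $|z|\le A_1$ for some $A_1=A_1(r)$.

Apply this to $z=(A/A_0)(x-\mathbb EX)$. For $A\ge A_0^2A_1$ we obtain $|x-\mathbb EX|\le1/A_0$. By (4) the gap is at most $2\log A_0$, which we may assume is at most $A$.

(3) The exponent has Lipschitz constant $m^{O(1)}$. Shrinking $K$ by a polynomial factor towards a maximizer gives a set of volume $m^{-O(1)}$ on which the exponent is within $1$ of its maximum. This proves the bound on $\Lambda$. It also shows that the density on the bounded set $K$ is at most $m^{O(1)}$, which gives the bound on $\sigma_{uv}$.

The ellipsoid method [16] approximates the maximum within $\frac12$. It also finds coordinates in which the set where the exponent exceeds this value minus $1$ lies between concentric balls of radii $1$ and $O(1)$. By concavity, in these coordinates the density is $O(1)$ and has exponential tails, so its covariance is $\Theta(I)$. Its superlevel sets are convex. A Riemann sum with mesh $\mathrm{poly}(\eta)$ on a box of side $O(\log(2/\eta))$ therefore gives the first two moments to the required accuracy. ∎

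### 5.3 The recursion

We use the following result of Chen, Kyng, Liu, Meierhans and Probst Gutenberg [6, Definition 3.7 and Theorem 3.8], restated in [7, Section 2.2]. For finite precision see [6, Remark 1.5].

**Theorem A.** *Consider a graph of size at most $N$ with edge lengths $\lambda_e>0$ and gradients $\gamma_e$, where $\lambda_e$, $1/\lambda_e$ and $|\gamma_e|$ are polynomially bounded. There are $\chi=N^{o(1)}$ and a deterministic data structure which, given $q,\Gamma\in[N^{-o(1)},1]$, stores a circulation and supports these operations:*

- *Insert an edge with zero flow.*
- *Step. This either adds a circulation $\delta$ with $\sum_e\lambda_e|\delta_e|\le\Gamma$ and $\gamma^\top\delta\le-q\Gamma$, or certifies that every circulation satisfies $\gamma^\top\delta\ge-\chi q\sum_e\lambda_e|\delta_e|$.*

*After a step it reports some edges with their flows. These include every edge whose flow differs by more than $\Gamma/\lambda_e$ from its last reported value. The length and gradient of a reported edge may then be changed. After almost-linear initialization, each operation takes amortized time $N^{o(1)}$, including reports and changes.*

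Our graph will have polynomial size in $m$, so $\chi=m^{o(1)}$. Set

$$\kappa=\frac1{20A},\qquad q=\frac\kappa\chi,\qquad\xi=\frac q{8(Ar^2+1)},\qquad\Gamma=\frac{q\xi}{\log^2m}.$$

We may assume that $m$ is large. We shall bound the number of steps by

$$T=O\!\left(\frac{m\log m+B/\mu}{q\Gamma}\right).$$

Put $\lambda_\infty=T/\xi$, and call an edge *long* if its length is at least $\lambda_\infty$. One step moves a total flow of at most $\Gamma/\lambda_\infty$ on long edges. Hence $T$ steps move at most $\xi\Gamma$ on them.

**Links.** Each term $a$ has an *anchor* $\bar f_a$, initially zero. For each pair $u,v$ of its nodes, compute $\lambda$ and $\gamma$ at $\bar f_a$ by Lemma 2(3), with $\eta=\xi$. Insert a *link* $u\to c_1\to v$ through a new vertex $c_1$. Both edges have length $\lambda$. The first has gradient $0$, and the second, the *main edge*, has gradient $\gamma$. For a loss we take $u=0$. New vertices come from a pool of $O(m+T)$ isolated vertices.

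Define $f_a$ as the sum, over all past and present links of $a$, of the flow on the main edge times $\mathbf e_v-\mathbf e_u$. All auxiliary vertices of a link can be contracted into $u$, so these forces are balanced.

When a main edge of a present link is reported with $\lambda|\text{flow}|\ge\xi$, we *renew* its term, unless a renewal is already under way. We close all its links as described next, add their recorded flows to $\bar f_a$, and insert new links. After each arrival, we call Step until it returns a certificate. The output $\hat x_v$ is the gradient of the present main edge of the first loss at $v$.

**Closing a link.** Theorem A lets us change only reported edges, so we must provoke reports. To *block* a reported edge is to give it gradient $0$ and length $\lambda_\infty$. Write

$$c_0=v,\qquad P_i=(u\to c_i),\qquad S_i=(c_i\to c_{i-1}),\qquad\lambda_i=2^{i-1}\lambda .$$

The link consists of $P_1$ and its main edge $S_1$. Closing proceeds in stages $i=1,2,\dots$, while the calls to Step continue.

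Stage $i$ inserts a vertex $c_{i+1}$ and the edges $P_{i+1}$ and $S_{i+1}$. Both have length $\lambda_{i+1}$, and their gradients are $\lambda_{i+1}$ and $0$ respectively. The stage ends when $P_i$ or $S_i$ is next reported, and we block whichever of the two are reported. If $S_i$ was blocked or $\lambda_{i+1}\ge\lambda_\infty$, the link is *closed*, and its remaining edges $P_j$ are blocked when next reported. Otherwise stage $i+1$ begins. There are $O(\log m)$ stages.

**Lemma 3.**

1. *No certificate is returned while a link is being closed.*
2. *Each $P_i$ contributes at most $15\Gamma$ in absolute value to the running sum of $\gamma^\top\delta$ over the steps.*
3. *During closing, the flow on the main edge changes by at most $7\Gamma/\lambda$. Afterwards it is a sum of flows on long edges of the link.*

*Proof.* (1) During stage $i$, the triangle $P_{i+1},S_{i+1},P_i$ has length $5\lambda_i$. In one direction its gradient is at most $-\lambda_i$, whereas $\chi q<1/5$.

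(2) From any moment through its next report, the flow on an edge $e$ changes by at most $3\Gamma/\lambda_e$. By conservation at $c_i$ and $c_{i+1}$, the flow on $P_{i+1}$ during stage $i$ is at most $6\Gamma/\lambda_i=12\Gamma/\lambda_{i+1}$ in absolute value. After that stage, $P_{i+1}$ is blocked at its next report. Until then its gradient is the constant $\lambda_{i+1}$, so its contribution is at most $15\Gamma$. The edge $P_1$ has gradient zero.

(3) Conservation gives

$$\text{flow}(S_1)=\text{flow}(S_i)+\sum_{j<i}\text{flow}(P_j).$$

In stage $i$, the edges $P_j$ with $j<i$ are long. The total change is therefore at most $\sum_i3\Gamma/\lambda_i+\xi\Gamma\le7\Gamma/\lambda$. At the end, either $S_i$ is long, or both $P_i$ and $S_{i+1}$ are long. The identity for $i$ or $i+1$ gives the last claim. ∎

The flow on an edge is known at the moment it becomes long. The *recorded flow* of a closed link is the sum of these values in Lemma 3(3). The errors of all recorded flows add up to at most $\xi\Gamma$.

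### 5.4 Counting the steps

The bounds below hold by joint induction on the number of steps. In particular, the polynomial bound on the forces permits each use of Lemma 2(3).

A present link has $\lambda|\text{flow}|\le\xi+2\Gamma$ on its main edge until closing begins. By Lemma 3(3), this quantity stays below $2\xi$. Hence $|f_a-\bar f_a|_{\bar f_a}\le r^2\xi$, also along the segment traversed by a step. By Lemma 2(1), the main edge of every link that is not closed satisfies

$$|\tau_{uv}(f_a)-\gamma|\le(Ar^2+1)\xi\lambda=q\lambda/8,\qquad\lambda\le4\sigma_{uv}(f_a).\tag{5}$$

Let $\Phi=\sum_a\Lambda_a(f_a)$. Its derivative along a step $\delta$ is $\sum_{e\text{ main}}\tau_e\delta_e$. The main edges of closed links move by at most $\Gamma/\lambda_\infty$ in total, and have $|\tau_e-\gamma_e|\le3$. With (5), the step therefore changes $\Phi$ by at most

$$\sum_{e\text{ main}}\gamma_e\delta_e+\frac{q\Gamma}4\ \le\ -\frac{3q\Gamma}4-\sum_{e\text{ not main}}\gamma_e\delta_e .$$

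Each renewal uses a weighted movement of $\xi$ on a different main edge. Thus $t$ steps cause at most $t\Gamma/\xi$ renewals. By Lemma 3(2), the last sum, added over these steps, has absolute value at most

$$O(\Gamma\log m)\cdot t\Gamma/\xi\le tq\Gamma/4 .$$

A new term adds $\Lambda_a(0)\le\log\mathrm{vol}\,K_a=O(1)$ to $\Phi$, *however large its weight*, because $\psi_a\ge0$. After $t$ steps we therefore have

$$\Phi\le O(m)-tq\Gamma/2.\tag{6}$$

Let $x^c$ equal $0$ at the ground and $\frac12$ elsewhere. Every $K_a$ contains the points within sup-distance $\frac14$ of $x^c$. Consequently

$$\Lambda_a(f_a)\ge\langle f_a,x^c\rangle+\|f_a\|_1/8-\max_{K_a}\psi_a-O(1).$$

Summing over $a$ and using balance and (6) gives $\sum_a\|f_a\|_1\le m^{O(1)}$. Lemma 2(3) now yields

$$\Phi\ge\sum_a\big(\langle f_a,x^*\rangle-\psi_a(x^*)\big)-O(m\log m)\ge-B/\mu-O(m\log m).$$

Together with (6), this proves $t<T$ for a suitable constant in $T$. The total time is $m^{o(1)}(m+B/\mu)$.

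### 5.5 Deriving the final guarantee

Suppose a certificate is returned. Give each edge the cost $\kappa\lambda_e+\gamma_e$ forwards and $\kappa\lambda_e-\gamma_e$ backwards. There is no negative cycle, so there are potentials $x$, with $x_0=0$, whose difference across every edge is within $\kappa\lambda_e$ of $\gamma_e$. The algorithm does not need to compute them.

By Lemma 3(1), every term has a full set of open links. By (5), each pair of its nodes satisfies

$$|x_v-x_u-\tau_{uv}(f_a)|\le3\kappa\lambda\le\sigma_{uv}(f_a)/A .$$

Lemma 2(2) bounds every gap by $A$, so Lemma 1 applies to $x$.

For the first loss at $v$, the value $\hat x_v$ also has gap at most $A$, by (5) and Lemma 2(2). This gap is $1/\mu$-strongly convex with minimum zero. Hence $|\hat x_v-x_v|\le2\sqrt{2A\mu}$, and

$$\|\hat x-x^*\|_\infty\le2\sqrt{8A\mu\Delta\log_2(2m)}.$$

Taking $\mu=\varepsilon^2/(32A\Delta\log_2(2m))$ proves Theorem 1. ∎

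**Proof of Corollary 2.** Let $x,x'$ minimize (1) with the same weights and with data $y,y'$. Take $\theta>\|y-y'\|_\infty$ and $p=(x-x'-\theta\mathbf 1)_+$. As in (2), replacing $x,x'$ by $x-p,x'+p$ lowers the sum of the two costs by at least $\sum_vp_v(\theta-y_v+y'_v)$. Thus $p=0$, and by symmetry $\|x-x'\|_\infty\le\|y-y'\|_\infty$.

If $x$ is optimal for $(\beta,y)$ and $0<t\le1$, the optimality conditions show that it is also optimal for $(t\beta,\,x+t(y-x))$. Hence $\|x^*(\beta)-x^*(t\beta)\|_\infty\le1-t$. It suffices to run Algorithm 1 with accuracy $\varepsilon/2$ on a geometric grid of ratio $1-\varepsilon/2$. ∎

## 6. Proof of Theorem 2

We use the following consequence of the OMv conjecture [13]. Even after polynomial preprocessing of a Boolean $k\times k$ matrix $Z$, no algorithm computes the Boolean products $\mathbf u^\top Z\mathbf v$ for $k$ successive pairs in total time $O(k^{3-c})$, for a constant $c>0$, with error probability at most $1/3$.

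We first encode the product in a small displacement, and then use $g$ to amplify it. Every term is introduced together with the last of its nodes to arrive.

### 6.1 Constraints, masses and forces

**Constraints.** Call a set of hinges *heavy* if their common weight exceeds the sum of the sup-norm Lipschitz constants of all other terms. A heavy hinge $(x_u-x_v)_+$ vanishes at the minimizer. Otherwise, slightly lower all coordinates that are at least $x_u$. No heavy hinge increases, and the gain on this one exceeds all other changes. We can therefore impose $x_u\le x_v$ and $x_u=x_v$.

**Masses.** A path of $M$ nodes with data $y$, tied by equalities, acts as one variable with loss $\frac M2(x-y)^2$. We call it a variable of *mass* $M$. It can take part in $O(M)$ terms at bounded degree.

**Forces.** Fix a constant $\rho\in(0,\frac14]$. To apply an upward force $F$ to a variable $x$, add a variable $z$ of mass $\lceil F/\rho\rceil$ with data $1$, and the hinge $F(z-x)_+$. Minimizing over $z$ leaves $-Fx+W(x)$ up to a constant. The *correction* $W$ is convex, nonnegative and zero on $[\rho,1-\rho]$. Downward forces are symmetric. We also treat the constraint $x\in[0,1]$ as a correction. Thus a linear term with coefficient $F$ costs $O(|F|+1)$ nodes.

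### 6.2 Encoding the matrix

Take variables $a_1,\dots,a_k,b_1,\dots,b_k$ of mass $M$ with data $\frac12$. Impose $a_i\le b_j$ whenever $Z_{ij}=1$, and fix $\delta\le1/32$.

In a round, call $a_i$ *selected* if $\mathbf u_i=1$, and call $b_j$ selected if $\mathbf v_j=1$. Add forces so that the net force is $+4M\delta$ on selected $a_i$ and unselected $b_j$, and $-4M\delta$ on the others. Without the constraints, the variables would take the *free values* $\frac12\pm4\delta$. There are two cases.

- If $\mathbf u^\top Z\mathbf v=0$, the free values satisfy all constraints and are optimal.
- If $\mathbf u^\top Z\mathbf v=1$, some selected pair has $a_i\le b_j$. Then $a_i\le\frac12$ or $b_j\ge\frac12$.

Accuracy $\delta$ separates the cases. All rounds together use $O(kM+k^2(M\delta+1))$ nodes and terms. The choices $(M,\delta)=(1,1/32)$ and $(k,1/k)$, padded with isolated nodes to $n=\Theta(k^2)$, prove Proposition 1.

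### 6.3 A non-submodular penalty overshoots

For $\nu>0$, define

$$P(y)=\arg\min_{x\in D_r}\{\nu g(x)+\tfrac12\|x-y\|^2\}.$$

This map is 1-Lipschitz in the Euclidean norm, and $P(y+t\mathbf 1)=P(y)+t\mathbf 1$.

**Lemma 4.** *After renumbering the coordinates, there are a rational $\nu>0$ and a point $y^\circ$ such that $x^\circ=P(y^\circ)\in(0,1)^r$, the map $P$ is differentiable at $y^\circ$, and $\partial_2P_1(y^\circ)=-c<0$.*

*Proof.* Take a pair violating submodularity. By continuity, we may shrink it slightly towards $0$. Write it as $z+h$ and $z+h'$, where $h,h'\ge0$ have disjoint supports. Then

$$g(z+h+h')-g(z+h)-g(z+h')+g(z)>0.\tag{7}$$

The left side is additive when the parallelogram is subdivided. We may therefore assume that the parallelogram is small and, after a shift, lies in $(0,1)^r$.

As $\nu\to0$, the Moreau envelope $g_\nu$ converges to $g$, and $P$ converges to the identity, uniformly near the parallelogram. Fix $\nu$ so that (7) holds for $g_\nu$ and $P$ maps a neighbourhood of the parallelogram into $(0,1)^r$.

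The gradient $\nabla g_\nu=(\mathrm{id}-P)/\nu$ is Lipschitz, and hence differentiable almost everywhere. Suppose $\partial_jP_i\ge0$ almost everywhere in this neighbourhood for all $i\ne j$. Then all mixed second derivatives of $g_\nu$ are nonpositive. Mollifying and integrating over the parallelogram contradicts (7). ∎

Put $d=\mathbf 1-\mathbf e_2$. The derivative of $P_1$ at $y^\circ$ in direction $d$ is $1+c$, where $0<c\le1$. Choose $\rho$ with $x^\circ\in[2\rho,1-2\rho]^r$. Then choose $0<\delta_0<\rho/(2\sqrt r)$ such that

$$|P_1(y^\circ+sd)-x_1^\circ-(1+c)s|\le c|s|/4\qquad(|s|\le\delta_0).\tag{8}$$

Fix an integer $R\ge8\sqrt r(r+1)/c$. All these constants depend only on $g$.

### 6.4 An amplifier

Let $\delta$ be small, and let $J=O(\log(1/\delta))$ be the least integer with $(1+c/2)^J\delta/2>\delta_0$. Put $M_\ell=R^{J+1-\ell}$.

An *amplifier* has an input variable $p$ of mass $M_0$, with data $p^\circ\in\{\frac12\pm2\delta\}$, and stages $x^1,\dots,x^J\in\mathbb R^r$. Write $s_0=p-p^\circ$ and $s_\ell=x^\ell_1-x_1^\circ$. Stage $\ell$ has cost

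$$M_\ell\Big[\nu g(x^\ell)-\langle y^\circ-x^\circ,x^\ell\rangle+\tfrac12\|x^\ell-x^\circ-s_{\ell-1}d\|^2\Big]+\tfrac12\|x^\ell-x^\circ\|^2 .\tag{9}$$

Expanding the squares shows that (9) consists of:

- one copy of $g$;
- quadratic penalties joining the previous output to each $x_i^\ell$ with $i\ne2$;
- mass $M_\ell+1$ at $x_2^\ell$ and unit masses at the other coordinates;
- linear terms with coefficients $O(M_\ell)$.

By Section 6.1, the amplifier is realized, up to corrections, at bounded degree. It has $O(M_0)=O(\delta^{-H})$ nodes, for a constant $H=H(g)$.

**Lemma 5.** *Apply a force $F$ with $|F|\le16M_0\delta$ to the input of an isolated amplifier. At the minimizer, $s_0$ lies between $F/(2M_0)$ and $F/M_0$. If $F=0$, all $s_\ell$ vanish. If $|F|=M_0\delta$, some $|s_\ell|$ exceeds $\delta_0$.*

*Proof.* We have $y^\circ-x^\circ\in\nu\,\partial g(x^\circ)$. Thus the *rest state*, in which $p=p^\circ$ and all $x^\ell=x^\circ$, minimizes every cost (9) and every correction. This settles the case $F=0$.

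Let $V_\ell(s)$ be the minimum cost of the stages after $\ell$, with the corrections on their variables, given $s_\ell=s$. It is convex and minimized at $0$. Also, $V_\ell(s)-(r-1)M_{\ell+1}s^2/2$ is concave, since for $\ell<J$ it is a minimum of affine functions, and $V_J=0$. Hence $V_\ell$ is differentiable and

$$0\le V_\ell'(s)/s\le rM_{\ell+1}.$$

The equation $M_0s_0+V_0'(s_0)=F$ gives the bound on $s_0$. The corrections at $p$ vanish at this solution because $\delta$ is small.

Now fix $s=s_{\ell-1}$ with $|s|\le\delta_0$. Minimize (9) plus $V_\ell$ over $x=x^\ell$, at first ignoring the corrections on $x$. The optimality condition is

$$x=P(y^\circ+sd-\omega),\qquad\omega=\frac{x-x^\circ+V_\ell'(s_\ell)\mathbf e_1}{M_\ell}.$$

Here $\|\omega\|\le\frac{r+1}R\|x-x^\circ\|$. Since $P$ is 1-Lipschitz, $\|x-x^\circ\|\le\sqrt r|s|+\|\omega\|$. It follows that

$$\|x-x^\circ\|\le2\sqrt r|s|<\rho,\qquad\|\omega\|\le c|s|/4 .$$

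The corrections vanish at $x$, so it remains optimal when they are included. By (8), $|s_\ell|\ge(1+c/2)|s_{\ell-1}|$. If $|F|=M_0\delta$, then $|s_0|\ge\delta/2$, and the choice of $J$ completes the proof. ∎

### 6.5 Completing the reduction

Use Section 6.2 with $M=k$ and $\delta=\Theta(k^{-1/(H+1)})$. In each round, attach a new amplifier to every selected variable:

- for $a_i$, take $p^\circ=\frac12+2\delta$ and add the hinge $M_0\delta\,(p-a_i)_+$;
- for $b_j$, take $p^\circ=\frac12-2\delta$ and add the hinge $M_0\delta\,(b_j-p)_+$.

Read the estimates of all $s_\ell$ in the new amplifiers. Then *retire* these amplifiers by applying a force of size $16M_0\delta$ to their inputs, downwards for the first kind and upwards for the second. By Lemma 5, an isolated retired amplifier has $p\le\frac12-6\delta$ or $p\ge\frac12+6\delta$, respectively.

Suppose $\mathbf u^\top Z\mathbf v=0$. Put the $a_i$ and $b_j$ at their free values, and put each amplifier at its isolated minimizer. Every part is optimal, and every connecting hinge vanishes. This is therefore the minimizer, and all $s_\ell$ in the new amplifiers are zero.

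Suppose $\mathbf u^\top Z\mathbf v=1$, and say that a selected $a_i$ is at most $\frac12$. Its new hinge exerts a force of size at most $M_0\delta$ on $p$. By Lemma 5, $p\ge\frac12+\delta>a_i$. The hinge is then strictly active, so the force has size exactly $M_0\delta$. By Lemma 5 again, some $|s_\ell|$ exceeds $\delta_0$. The case of a selected $b_j\ge\frac12$ is symmetric.

The constant accuracy $\varepsilon_0=\delta_0/4$ thus determines every product.

The construction involves two real vectors, $x^\circ$ and $y^\circ$. We used only the behaviour of an isolated amplifier under the forces $0$, $\pm M_0\delta$ and $\pm16M_0\delta$, together with monotonicity of $p$ in the force. The argument tolerates errors of $\delta/10$ in these five states. By strong convexity, rounding $x^\circ$ and $y^\circ$ to $O(\log k)$ bits causes smaller errors. During preprocessing, we try all polynomially many roundings, solve the five convex programs for each kind of amplifier, and keep a rounding that meets these bounds.

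The instance has bounded degree and polynomially bounded weights. Its number of nodes is

$$n=O\big(k^2(k\delta+\delta^{-H})\big)=O\big(k^{3-1/(H+1)}\big).$$

With $c_0=1/(3H+3)$, total time $O(n^{1+c_0})$ would be $O(k^{3-c'})$ for some $c'>0$. This contradicts the OMv conjecture and proves Theorem 2. ∎

## References

[1] A. Venkitaraman, S. Chatterjee, B. Wahlberg, "Recursive prediction of graph signals with incoming nodes," arXiv:1911.11542.

[2] B. Das, E. Isufi, "Online graph filtering over expanding graphs," arXiv:2409.07204.

[3] K. Banihashem, M. Hajiaghayi, M. JafariRaviz, S. Lattanzi, D. Mittal, "Efficient dynamic algorithms for graph neural networks with non-linear propagation," arXiv:2609.32929.

[4] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, "Maximum flow and minimum-cost flow in almost-linear time," FOCS 2022.

[5] K. Axiotis, A. Karczmarz, A. Mukherjee, P. Sankowski, A. Vladu, "Decomposable submodular function minimization via maximum flow," ICML 2021.

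[6] L. Chen, R. Kyng, Y. P. Liu, S. Meierhans, M. Probst Gutenberg, "Almost-linear time algorithms for incremental graphs: cycle detection, SCCs, s-t shortest path, and minimum-cost flow," STOC 2024, arXiv:2311.18295.

[7] Y. P. Liu, "Incremental shortest paths in almost linear time via a modified interior point method," arXiv:2506.19207.

[8] B. Cui, H. Li, X. Miao, H. Wang, "Partially dynamic single-source shortest paths in almost-linear time," arXiv:2610.07468.

[9] "Incremental all-pairs effective resistance in almost-linear time," arXiv:2612.24247.

[10] S. Bubeck, R. Eldan, "The entropic barrier: a simple and optimal universal self-concordant barrier," COLT 2015.

[11] M. G. Crandall, L. Tartar, "Some relations between nonexpansive and order preserving mappings," Proc. Amer. Math. Soc. 78, 1980.

[12] K. Murota, *Discrete Convex Analysis*, SIAM, 2003.

[13] M. Henzinger, S. Krinninger, D. Nanongkai, T. Saranurak, "Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture," STOC 2015.

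[14] L. Lovász, S. Vempala, "The geometry of logconcave functions and sampling algorithms," Random Structures & Algorithms 30, 2007.

[15] A. K. H. Kim, R. J. Samworth, "Global rates of convergence in log-concave density estimation," Ann. Statist. 44, 2016.

[16] M. Grötschel, L. Lovász, A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988, Chapter 4.
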